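# Bourgain's Logarithmic Similarity Bound Is Nearly Sharp

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $N\times N$ matrices that satisfy von Neumann's inequality up to a constant, and ask how ill-conditioned a change of basis must be to turn them into contractions. Bourgain (1986) showed that condition number $O(\log N)$ always suffices, and Pisier (1997) showed that $\Omega(\sqrt{\log N})$ can be necessary. We prove that Bourgain's exponent is the correct one: even with polynomial bound $1+\varepsilon$, condition number $\log N/C_\varepsilon^{\log^* N}$ can be necessary. The proof bounds from below a semidefinite program over steady-state covariances. Our matrices are built from random covariances that are redrawn lazily, and that matrix polynomials can detect while scalar polynomials cannot.

## 1 Introduction

A standard way to certify that a linear system $x_{t+1}=Ax_t$ is stable is to write $A=HLH^{-1}$ with $\|L\|\le1$. The quality of the certificate is the condition number of $H$, whose infimum we denote by $\kappa(A)$. By von Neumann's inequality, every polynomial $f$ satisfies $\|f(A)\|\le\kappa(A)\max_{|z|=1}|f(z)|$. The best constant in this inequality is the *polynomial bound* $\mathrm{pb}(A)$. Halmos (1970) asked whether, conversely, a Hilbert space operator with a finite polynomial bound must be similar to a contraction. Pisier (1997) showed that it need not be.

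This paper concerns the quantitative form of Halmos's question. Fix $M>1$, and let $K(N,M)$ be the supremum of $\kappa(A)$ over $N\times N$ matrices with $\mathrm{pb}(A)\le M$. The results of Pisier (1997) and Bourgain (1986) give
$$c_M\sqrt{\log N}\;\le\;K(N,M)\;\le\;C_M\log N .$$
To our knowledge, neither order of growth has been improved since.

We prove (Theorem 5.1) that for all $0<\varepsilon\le1$ and $N\ge2$,
$$K(N,1+\varepsilon)\;\ge\;(\varepsilon/1000)^{2\log^*N}\,\log N ,$$
where $\log^*$ is the iterated logarithm. Hence $K(N,M)=(\log N)^{1+o(1)}$ for every $M>1$. The two bounds now differ by a factor that grows more slowly than $\log\log\cdots\log N$, for any fixed number of logarithms. We do not know whether this last factor can be removed.

Similarity to a contraction also underlies the treatment of stability by Cohen et al. (2018). They replace a linear system by its steady-state covariance $X$, which ranges over the feasible set of a semidefinite program (SDP). From any feasible point they obtain a well-conditioned change of basis, $H=X^{1/2}$. Section 3 states a version of this correspondence. We prescribe a sequence of covariances, derive a system from it, and show that every steady-state covariance of that system is ill-conditioned.

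Each covariance in the sequence is random and is concentrated on a small subspace. A vector chosen before the draw is very likely to keep roughly its Euclidean length in the associated quadratic form. Scalar polynomials only rescale vectors, so they do not notice the concentration. On the other hand, $m$ such subspaces can be made almost orthogonal. A single matrix polynomial of norm one can then be aligned with all of them, and it collects a gain of order $m$.

Each fresh draw multiplies the dimension by a power of $m$, so this argument alone gives $\log N/\log\log N$. To do better we make the expensive draws rare, as the lazy algorithm of Cohen et al. (2018), after Kalai and Vempala (2005), does with its resets. We factor each covariance into layers, and redraw each layer far less often than the next, smaller one. About $\log^*N$ layers make the average cost of a step constant.

### 1.1 Related Work

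Foguel (1964) found a power-bounded operator that is not similar to a contraction. Paulsen (1984) showed that similarity is equivalent to von Neumann's inequality, up to a constant, for matrix polynomials of all sizes. We use only the easy direction of that theorem.

The closest work to ours is Pisier (1997), whose example was simplified by Davidson and Paulsen (1997). It is a $2\times2$ triangular operator, of a type studied by Peller (1982), with shifts on the diagonal and a Hankel operator built from anticommuting matrices in the corner. We keep the triangular form. We also borrow from Pisier the use of martingales obtained by stopping Brownian motion on concentric circles. The main difference is that our diagonal blocks act on spaces with new norms, and are themselves only polynomially bounded. This makes room for a much larger corner. We use no anticommutation relations.

Random maps that preserve the length of a fixed vector go back to Johnson and Lindenstrauss (1984). Hayden et al. (2004) showed that a random map can flatten every single state without flattening entangled ones, and our covariance maps exploit a similar effect. Logarithmic dimension dependence in matrix Carleson embeddings was established by Nazarov et al. (2002).

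More recently, Chalmoukis et al. (2025) adapted Pisier's example to operators with $\|T^n\|\to1$. The preprint arXiv:2612.44172 compares $\kappa(A)$ with the power bound of $A$, which is a weaker constraint than the polynomial bound.

## 2 Background

### 2.1 Problem Setting

All spaces are complex. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\mathsf T$ for the transpose without conjugation, and $\mathbb T$ for the unit circle. Logarithms are to base 2, and $\log^*N$ is the number of applications of $\log$ needed to bring $N$ down to at most 1.

For a matrix polynomial $F(z)=\sum_jF_jz^j$ and a Hilbert space operator $T$, let
$$F(T)=\sum_jF_j\otimes T^j,\qquad \|F\|_\infty=\max_{z\in\mathbb T}\|F(z)\| .$$
The two quantities we compare are
$$\mathrm{pb}(T)=\sup\{\|f(T)\|: f\text{ a scalar polynomial},\ \|f\|_\infty\le1\},$$
$$\kappa(T)=\inf\{\|H\|\|H^{-1}\|:\ \|H^{-1}TH\|\le1\}.$$
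Bourgain (1986) proved that $\kappa(A)\le C\,\mathrm{pb}(A)^4\log(N+1)$ for every $N\times N$ matrix $A$, with an absolute constant $C$. We quote this for comparison, and our proofs do not use it.

### 2.2 Martingales

Given a filtration $(\mathcal F_t)$, write $\mathbb E_t$ for conditional expectation. We use Doob's $L^2$ maximal inequality and the following standard form of Carleson's embedding. All proofs not given in the main text are in Appendix A.

**Lemma 2.1.** *Let $(f_t)$ be a martingale with $|f_t|\le1$, and let $s_1<t_1\le s_2<t_2\le\cdots$ be finitely many deterministic times. If $Y_j\ge0$ is $\mathcal F_{s_j+1}$-measurable for each $j$, then*
$$\sum_j\mathbb E\big[|f_{t_j}-f_{s_j}|^2\,Y_j^2\big]\le5\,\mathbb E\max_jY_j^2 .$$

## 3 Strong Stability and the Covariance SDP

Let $A$ be an $N\times N$ matrix with spectral radius less than one. When the system is driven by noise with covariance $W\succeq0$, its steady-state covariance is $X=\sum_{t\ge0}A^tWA^{*t}$. This is the unique solution of $X=AXA^*+W$. Consider the program
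$$\text{minimize }\ \nu\qquad\text{subject to}\qquad X=AXA^*+W,\quad W\succeq0,\quad I\preceq X\preceq\nu I. \tag{1}$$
It is a version of the SDP of Cohen et al. (2018) in which there is no control, the noise is a variable, and the spectrum of $X$ is bounded in place of its trace. The quantity $\kappa(A)$ plays the role of their strong stability parameter. The next two lemmas are classical in substance.

**Lemma 3.1.** *The value of (1) is $\kappa(A)^2$.*

*Proof.* Given a feasible point, put $H=X^{1/2}$ and $L=H^{-1}AH$. Then $LL^*=I-H^{-1}WH^{-1}\preceq I$ and $\|H\|\|H^{-1}\|\le\sqrt\nu$. Conversely, if $\|H^{-1}AH\|\le1$, then $X=\|H^{-1}\|^2HH^*$ satisfies $X\succeq AXA^*$ and $I\preceq X\preceq\|H\|^2\|H^{-1}\|^2I$. ∎

Every matrix polynomial gives a lower bound on the program.

**Lemma 3.2.** *If $F$ is a square matrix polynomial with $\|F\|_\infty\le1$, then every feasible point of (1) has $\nu\ge\|F(A)\|^2$. In particular, $\kappa(A)\ge\|F(A)\|$.*

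*Proof.* Let $\mathcal O:H^2(\mathbb C^N)\to\mathbb C^N$ be the noise-to-state map $\sum_tw_tz^t\mapsto\sum_tA^tW^{1/2}w_t$. Then $\mathcal O\mathcal O^*=X$ and $A\mathcal Ow=\mathcal O(zw)$. Therefore $F(A)(I\otimes\mathcal O)=(I\otimes\mathcal O)\widetilde F$, where $\widetilde F$ is multiplication by $F(z)\otimes I$. Since $\|\widetilde F\|\le1$,
$$F(A)F(A)^*\preceq F(A)(I\otimes X)F(A)^*\preceq I\otimes X\preceq\nu I. \qquad ∎$$

The next lemma lets us work in infinite dimensions, provided that we control the size and degree of $F$.

**Lemma 3.3.** *Let $T$ be a Hilbert space operator, let $F$ be an $n\times n$ matrix polynomial of degree less than $D$ with $\|F\|_\infty\le1$, and let $x$ be a unit vector. For every $N\ge2Dn$ there is a nilpotent $N\times N$ matrix $A$ with*
$$\mathrm{pb}(A)\le\mathrm{pb}(T),\qquad \kappa(A)\ge\|F(T)x\|/\sqrt2 .$$

## 4 Random Covariances

### 4.1 A single layer

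A layer consists of $r$ maps on covariances, each depending on a point of the circle.

**Lemma 4.1.** *Let $r,q,n'$ be positive integers. Put $p=qn'$, $n=(rp)^4$ and $S=3(pn)^3$, and assume that $rp\ge64$. There are $n'\times n$ matrix polynomials $C_{j,\alpha}(u)$, for $j\le r$ and $\alpha\le q$, with real coefficients and all exponents in $[S,2S]$, with the following properties.*

*(i) For all $u_1,\dots,u_r\in\mathbb T$, we have $\sum_{j,\alpha}C_{j,\alpha}(u_j)^*C_{j,\alpha}(u_j)\preceq(2n/p)I$.*

*For the remaining properties, fix $j$, let $u$ be uniform on $\mathbb T$, write $C_\alpha=C_{j,\alpha}(u)$, and define*
$$\Phi(X)=\sum_\alpha C_\alpha XC_\alpha^*,\qquad\Psi(X)=\sum_\alpha C_\alpha XC_\alpha^{\mathsf T},\qquad\Psi^\dagger(Y)=\sum_\alpha C_\alpha^{\mathsf T}YC_\alpha .$$

*(ii) For every $X$, $\ \mathbb E\,\|\Phi(X)-(\operatorname{Tr}X/n')I\|_F^2\le\|X\|_F^2/q$.*

*(iii) For every $X$, $\ \mathbb E\,\|\Psi(X)\|_F^2\le2\|X\|_F^2/q$.*

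*(iv) For every $Y=Y^{\mathsf T}$, $\ \mathbb E\,\|\Psi^\dagger(Y)\|_F^2\ge(n/p)(n/n')\|Y\|_F^2$.*

Property (i) is the near-orthogonality described in the introduction. Property (ii) says that a covariance fixed in advance comes out nearly isotropic, with nearly the same trace.

### 4.2 A lazy schedule

We stack $\ell$ layers, and draw their randomness from a walk that approaches the boundary of the unit disc.

> **Construction 1: Lazy schedule**
>
> **Parameters:** integers $\ell\ge1$ and $r_1,\dots,r_\ell\ge3$.
>
> 1. Set $n_\ell=1$. For $i=\ell,\dots,1$, set $q_i=3r_i^2n_i^2$ and obtain layer $i$ from Lemma 4.1 with $(r,q,n')=(r_i,q_i,n_i)$. Denote the resulting $p,n,S$ by $p_i,n_{i-1},S_i$, and set $b_i=8S_i$.
> 2. Form the tree of depth $\ell$ in which every node of depth $i-1$ has $r_i$ children. Identify its nodes with the times $0,1,\dots,\tau$ in depth-first preorder. Let $d(t)$ be the depth of $t$.
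> 3. Set $\omega_1=1$ and $\omega_{t+1}=b_{d(t)}\omega_t$ for $1\le t\le\tau$. Set $\delta_t=1/\omega_{t+1}$ for $0\le t\le\tau$, and $\delta_{\tau+1}=0$.
> 4. Draw a uniform angle $\theta_0$. For $1\le t\le\tau+1$, draw $\theta_t-\theta_{t-1}$ independently from the Poisson kernel of radius $e^{-(\delta_{t-1}-\delta_t)}$. Set $\zeta_t=e^{-\delta_t+\mathrm i\theta_t}$.
> 5. For $1\le t\le\tau$, set $u_t=e^{-\mathrm i\omega_t\theta_t}$. If $t$ is the $j$-th child of its parent, assign to it the matrices $C_{j,\alpha}(u_t)$ of layer $d(t)$ and the corresponding maps $\Phi_t,\Psi_t,\Psi_t^\dagger$.

Lemma 4.1 applies in step 1 because $r_ip_i=3(r_in_i)^3\ge81$.

Let $\mathcal F_t$ be generated by $\theta_0,\dots,\theta_t$. For a scalar or vector polynomial $g$, write
$$g_t=g(\zeta_t),\qquad g_{-1}=0,\qquad\partial_tg=\delta_t\,\zeta_t\,g'(\zeta_t).$$

**Lemma 4.2.**

*(i) For every polynomial $g$, the sequence $g_0,\dots,g_{\tau+1}$ is a martingale.*

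*(ii) Given $\mathcal F_{t-1}$, the point $u_t$ has density at most 3 with respect to the uniform distribution.*

*(iii) For every scalar polynomial $f$ and $0\le t\le\tau$, we have $|\partial_tf|^2\le\mathbb E_t|f_{t+1}-f_t|^2$.*

Let $m_i=r_{i+1}\cdots r_\ell$ be the number of leaves in a subtree rooted at depth $i$. Put $m=m_0$ and $D=\omega_{\tau+1}$. The subtree of a node $v$ occupies an interval of times, which we denote by $[v,v^+]$.

If the path to $v$ is $0=v_0,v_1,\dots,v_i=v$, define
$$\Phi_{[v]}=\Phi_{v_i}\circ\dots\circ\Phi_{v_1},\qquad\Psi_{[v]}=\Psi_{v_i}\circ\dots\circ\Psi_{v_1},\qquad\|x\|_v^2=\operatorname{Tr}\Phi_{[v]}(xx^*)\quad(x\in\mathbb C^{n_0}).$$
Thus $\|x\|_v^2=\sum_C\|Cx\|^2$, where $C$ runs over the products of one matrix from each of $v_i,\dots,v_1$. This is an $\mathcal F_v$-measurable Hilbert seminorm, and $\|\cdot\|_0$ is the Euclidean norm.

For a leaf $k$ these products are row vectors, and we define the symmetric matrix
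$$B_k=\sum_CC^{\mathsf T}C=\Psi_{k_1}^\dagger\circ\dots\circ\Psi_{k_\ell}^\dagger(1),\qquad\text{so that}\qquad y^{\mathsf T}B_kx=\Psi_{[k]}(xy^{\mathsf T}).$$

Two bounds hold for every outcome of the walk. By Cauchy–Schwarz,
$$\|\Psi_{[v]}(xy^{\mathsf T})\|_F\le\sum_C\|Cx\|\|Cy\|\le\|x\|_v\|y\|_v. \tag{2}$$
By Lemma 4.1(i), each of the $q_i$ matrices at a node $v$ of depth $i\ge1$ has squared norm at most $2n_{i-1}/p_i$. Hence
$$n_i\|\Phi_v(X)\|\le2n_{i-1}\|X\|. \tag{3}$$

## 5 The Lower Bound

**Theorem 5.1.** *For every $0<\varepsilon\le1$ and $N\ge2$ there is a nilpotent $N\times N$ matrix $A$ with*
$$\mathrm{pb}(A)\le1+\varepsilon\qquad\text{and}\qquad\kappa(A)\ge(\varepsilon/1000)^{2\log^*N}\log N .$$

*Proof.* Run Construction 1, with parameters to be chosen at the end, and put $\eta=\varepsilon/24$. For a $\mathbb C^{n_0}$-valued polynomial $g$, define
$$|g|_i^2=\sum_{d(v)=i}\mathbb E\,\|g_{v^+}-g_{v-1}\|_v^2,\qquad\|g\|_{\mathcal K}^2=\sum_{i=0}^\ell\eta^{2i}|g|_i^2 .$$
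Since $|g|_0^2=\mathbb E\|g(\zeta_\tau)\|^2$ vanishes only for $g=0$, this is a Hilbert norm. Let $\mathcal K$ be the completion. A constant polynomial $x$ has $\|x\|_{\mathcal K}=\|x\|$.

The central estimate concerns the value of $g$ just before a draw, measured in the seminorm that the draw produces. Let
$$\mathcal M_i(g)=\max_{d(v)=i}\|g_{v-1}\|_v .$$
This maximum is controlled by the earlier layers alone, however many nodes there are.

**Lemma 5.2.** *For $0\le i\le\ell$, we have $\big(\mathbb E\,\mathcal M_i(g)^2\big)^{1/2}\le\sum_{j<i}3^{i-j}|g|_j$.*

As a first consequence, scalar polynomials act almost contractively on $\mathcal K$.

**Lemma 5.3.** *For every scalar polynomial $f$, we have $\|fg\|_{\mathcal K}\le(1+\varepsilon/2)\|f\|_\infty\|g\|_{\mathcal K}$.*

Next, for a scalar polynomial $f$ and vector polynomials $g,h$, define the trilinear form
$$\Lambda(f;g,h)=\sum_{k\text{ leaf}}\mathbb E\big[\partial_kf\cdot h_k^{\mathsf T}B_kg_k\big].$$
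It has $m$ terms, but its norm is bounded independently of $m$.

**Lemma 5.4.** $\ |\Lambda(f;g,h)|\le15\,\eta^{-2\ell}\,\|f\|_\infty\|g\|_{\mathcal K}\|h\|_{\mathcal K}$.

We can now derive the system. Let $\mathcal K'$ be the dual Hilbert space of $\mathcal K$. Let $\mu_f$ be multiplication by $f$ on $\mathcal K$, and let $\mu_f'$ be its transpose on $\mathcal K'$. Put $\lambda=\varepsilon\eta^{2\ell}/30$, and define $\Gamma_f:\mathcal K\to\mathcal K'$ by $(\Gamma_fg)(h)=\lambda\Lambda(f;g,h)$. On $\mathcal K'\oplus\mathcal K$, set
$$\pi(f)=\begin{pmatrix}\mu_f'&\Gamma_f\\0&\mu_f\end{pmatrix}.$$
The product rule gives
$$\Lambda(f\tilde f;g,h)=\Lambda(\tilde f;g,fh)+\Lambda(f;\tilde fg,h),$$
that is, $\Gamma_{f\tilde f}=\mu_f'\Gamma_{\tilde f}+\Gamma_f\mu_{\tilde f}$. So $\pi$ is a unital homomorphism, and $T=\pi(z)$ satisfies $f(T)=\pi(f)$. By Lemmas 5.3 and 5.4,
$$\mathrm{pb}(T)\le(1+\varepsilon/2)+\varepsilon/2=1+\varepsilon .$$

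With a matrix polynomial, the $m$ terms of $\Lambda$ can be made to add up. Let $\mathbf e_a$ be the standard basis vectors of $\mathbb C^{n_0}$, viewed as constant polynomials.

**Lemma 5.5.** *There is an $n_0\times n_0$ matrix polynomial $F$ of degree less than $D$, with $\|F\|_\infty\le1$, such that*
$$\frac1{n_0}\sum_{a,a'}\Lambda(F_{aa'};\mathbf e_{a'},\mathbf e_a)\ge\frac m{4^{\ell+1}} .$$

Apply $F(T)$ to the unit vector $x=n_0^{-1/2}\big((0,\mathbf e_a)\big)_a$. Then apply the functional $\big((\varphi_a,g_a)\big)_a\mapsto n_0^{-1/2}\sum_a\varphi_a(\mathbf e_a)$, which has norm one. Lemma 5.5 gives $\|F(T)x\|\ge\lambda m/4^{\ell+1}$.

Since $n_0\le b_1\le D$, Lemma 3.3 yields, for every $N\ge2D^2$, a nilpotent $N\times N$ matrix $A$ with $\mathrm{pb}(A)\le1+\varepsilon$ and
$$\kappa(A)\ge\frac{\varepsilon}{170}\Big(\frac{\varepsilon}{48}\Big)^{2\ell}m. \tag{4}$$

It remains to choose a schedule for which $\log D=O(m)$. Let $\mathrm{tow}(1)=32$ and $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$.

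**Lemma 5.6.** *If $r_i=\mathrm{tow}(\ell+1-i)$ for $2\le i\le\ell$, and $3\le r_1\le\mathrm{tow}(\ell)$, then $\log D\le819\,m$.*

The values of $m$ allowed by this lemma begin at 3, and consecutive values differ by a factor of at most 3.

Suppose first that $\log N\ge4917$, and take the largest allowed $m\le(\log N)/1639$. Then $2D^2\le N$ and $m\ge(\log N)/4917$. We also have $\ell+1\le\log^*N$. This is clear for $\ell=1$, and for $\ell\ge2$ it follows from $\mathrm{tow}(\ell-1)\le m\le N$ and $\log^*\mathrm{tow}(j)=j+3$. As $170\cdot4917<10^6$, inequality (4) gives
$$\kappa(A)\ge(\varepsilon/1000)^{2\ell+2}\log N\ge(\varepsilon/1000)^{2\log^*N}\log N .$$

If $\log N<4917$, the claimed bound is less than 1 and $A=0$ suffices. ∎

**Remark 5.7.** Inequality (4) holds for every choice of parameters. With one layer, the estimate $b_1\le r_1^{63}$ from Appendix A.9 gives $\log D\le63\,m\log m$. This already yields $\kappa(A)=\Omega(\varepsilon^3\log N/\log\log N)$. The factor that separates Theorem 5.1 from Bourgain's bound arises because each layer costs a constant in (4).

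## A Technical Proofs

### A.1 Proof of Lemma 2.1

Replacing $Y_j$ by $\max_{l\le j}Y_l$, we may assume that $0=Y_0\le Y_1\le\cdots$. Put $U_j=\sum_{l\ge j}|f_{t_l}-f_{s_l}|^2$. The sum to be bounded equals $\sum_j\mathbb E[(Y_j^2-Y_{j-1}^2)U_j]$. By orthogonality of martingale increments,
$$\mathbb E_{s_j+1}U_j\le|f_{s_j+1}-f_{s_j}|^2+1\le5 .$$
Since $Y_j^2-Y_{j-1}^2$ is nonnegative and $\mathcal F_{s_j+1}$-measurable, the claim follows by telescoping. ∎

### A.2 Proof of Lemma 3.3

Let $J$ be the forward shift on $\mathbb C^{2D}$, with coordinates $0,\dots,2D-1$, so that $J^{2D}=0$. Let $U$ be the bilateral shift on $\ell^2(\mathbb Z)$. For a polynomial $f$, the operator $f(T\otimes J)$ is a compression of $f(T\otimes U)$. By the Fourier transform, the latter has norm $\max_{z\in\mathbb T}\|f(zT)\|$. Hence $\mathrm{pb}(T\otimes J)\le\mathrm{pb}(T)$.

Write $x=(x_1,\dots,x_n)$, and let $w=(2D)^{-1/2}(1,\dots,1)$. Since $\deg F<D$, each of the coordinates $D,\dots,2D-1$ of $F(T\otimes J)(x\otimes w)$ equals $(2D)^{-1/2}F(T)x$. This vector therefore has norm at least $\|F(T)x\|/\sqrt2$.

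The vectors $(T\otimes J)^j(x_a\otimes w)$, for $j<2D$ and $a\le n$, span an invariant subspace of dimension at most $2Dn$. Let $A$ be the restriction of $T\otimes J$ to this subspace, padded with a zero block to size $N$. Then $A$ is nilpotent, $\mathrm{pb}(A)\le\mathrm{pb}(T)$, and $\|F(A)\|\ge\|F(T)x\|/\sqrt2$. Now apply Lemma 3.2. ∎

### A.3 Proof of Lemma 4.1

Put $L=pn$ and $R=rp$. The integers $s_l=S+l+2Ll^2$, for $1\le l\le L$, lie in $[S,2S]$. They form a Sidon set: the sum $s_l+s_{l'}$ determines $l+l'$ and $l^2+l'^2$, and hence the unordered pair $\{l,l'\}$. It follows that their nonzero differences are distinct as well.

Index these integers as $s(\alpha,\beta,a)$, with $\alpha\le q$, $\beta\le n'$ and $a\le n$. For signs $\chi_{j\alpha\beta a}\in\{\pm1\}$, define
$$C_{j,\alpha}(u)_{\beta a}=p^{-1/2}\,\chi_{j\alpha\beta a}\,u^{s(\alpha,\beta,a)} .$$

*(i)* Choose the signs independently and uniformly. For $(j,\alpha,\beta)\ne(j',\alpha',\beta')$ and $u,u'\in\mathbb T$, consider
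$$P(u,u')=\sum_{a=1}^n\chi_{j\alpha\beta a}\,\chi_{j'\alpha'\beta'a}\,u^{s(\alpha,\beta,a)}\,(u')^{-s(\alpha',\beta',a)} .$$
For fixed $u,u'$, Hoeffding's inequality for the real and imaginary parts gives
$$\Pr\big[|P(u,u')|>n/(2R)\big]\le4e^{-n/(16R^2)}=4e^{-R^2/16}.$$
The function $P$ is $2Sn$-Lipschitz in each angle. Rounding $u$ and $u'$ to a grid of $26SR$ equally spaced points therefore changes it by at most $n/(2R)$. Since $S\le3R^{15}$ and $R\ge64$,
$$R^2(26SR)^2\cdot4e^{-R^2/16}\le24336\,R^{34}e^{-R^2/16}<1 .$$
By the union bound, some choice of signs has $|P|\le n/R$ on all of $\mathbb T^2$, for all pairs of indices. Fix this choice.

Stack the matrices $C_{j,\alpha}(u_j)$ into an $R\times n$ matrix $\mathbf C$. The diagonal entries of $\mathbf C\mathbf C^*$ equal $n/p$, and the others have modulus at most $n/(pR)$. Thus $\|\mathbf C\|^2\le2n/p$.

*(ii)* The $(\beta,\beta')$ entry of $\Phi(X)$ is
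$$\frac1p\sum_{\alpha,a,a'}\chi_{j\alpha\beta a}\,\chi_{j\alpha\beta'a'}\,X_{aa'}\,u^{s(\alpha,\beta,a)-s(\alpha,\beta',a')} .$$
The exponent vanishes exactly when $(\beta,a)=(\beta',a')$, and these terms give $(\operatorname{Tr}X/n')I$. The other exponents are distinct, so each entry has variance at most $q\|X\|_F^2/p^2$. Summing over the $n'^2$ entries gives the claim.

*(iii)* The entries of $\Psi(X)$ have the same form, with exponents $s(\alpha,\beta,a)+s(\alpha,\beta',a')$. Within one entry, each exponent occurs at most twice. So each entry has second moment at most $2q\|X\|_F^2/p^2$, and we sum as before.

*(iv)* The $(a,a')$ entry of $\Psi^\dagger(Y)$ is
$$\frac1p\sum_{\alpha,\beta,\beta'}\chi_{j\alpha\beta a}\,\chi_{j\alpha\beta'a'}\,Y_{\beta\beta'}\,u^{s(\alpha,\beta,a)+s(\alpha,\beta',a')} .$$
Two terms share an exponent only if $a=a'$ and they differ by exchanging $\beta$ and $\beta'$. Such terms are equal, because $Y$ is symmetric. So each of the $n^2$ entries has second moment at least $q\|Y\|_F^2/p^2$. Finally, $n^2q/p^2=(n/p)(n/n')$. ∎

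### A.4 Proof of Lemma 4.2

For every integer $j$, we have $\mathbb E\,e^{\mathrm ij(\theta_t-\theta_{t-1})}=e^{-|j|(\delta_{t-1}-\delta_t)}$. For $j\ge0$ this gives $\mathbb E_{t-1}\zeta_t^j=\zeta_{t-1}^j$, which proves (i).

The same formula shows that, given $\mathcal F_{t-1}$, the law of $u_t$ is a rotated Poisson kernel of radius
$$\rho=e^{-\omega_t(\delta_{t-1}-\delta_t)}=e^{-1+1/b_{d(t)}}\le\tfrac12 .$$
Its density is at most $(1+\rho)/(1-\rho)\le3$, which proves (ii).

For (iii), condition on $\mathcal F_t$. Let $\psi$ be a Möbius map from the unit disc onto the disc $|z|<e^{-\delta_{t+1}}$, with $\psi(0)=\zeta_t$. Then $\zeta_{t+1}$ is distributed as the image under $\psi$ of a uniform point of $\mathbb T$. Parseval's identity for $f\circ\psi$ gives
$$\mathbb E_t|f_{t+1}-f_t|^2\ge|f'(\zeta_t)|^2|\psi'(0)|^2 .$$
Finally, $|\psi'(0)|=2|\zeta_t|\sinh(\delta_t-\delta_{t+1})\ge|\zeta_t|\,\delta_t$, because $\delta_{t+1}\le\delta_t/2$. ∎

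### A.5 Proof of Lemma 5.2

Write $\mathcal E_v=\mathbb E\|g_{v^+}-g_{v-1}\|_v^2$. The seminorm $\|\cdot\|_v$ is $\mathcal F_v$-measurable, so $\|g_t-g_{v-1}\|_v$ is a nonnegative submartingale for $t\in[v,v^+]$. Therefore
$$\max_{v\le t\le v^+}\mathbb E\|g_t-g_{v-1}\|_v^2\le\mathcal E_v,\qquad\mathbb E\max_{v\le t\le v^+}\|g_t-g_{v-1}\|_v^2\le4\mathcal E_v. \tag{5}$$

Let $w$ be a node of depth $j+1$ with parent $o$, and note that $w-1\in[o,o^+]$. Define
$$y_w=g_{w-1}-g_{o-1},\qquad X_w=\Phi_{[o]}(y_wy_w^*),\qquad\Delta_w=\big\|n_{j+1}\Phi_w(X_w)-(\operatorname{Tr}X_w)I\big\|_F .$$
The covariance $X_w$ is $\mathcal F_{w-1}$-measurable, and $\|X_w\|_F\le\operatorname{Tr}X_w=\|y_w\|_o^2$. By Lemmas 4.1(ii) and 4.2(ii),
$$\mathbb E_{w-1}\Delta_w\le n_{j+1}\sqrt{3/q_{j+1}}\;\|X_w\|_F\le\|y_w\|_o^2/r_{j+1}.$$
By (5), the sum of $\mathbb E\Delta_w$ over the $r_{j+1}$ children of $o$ is at most $\mathcal E_o$.

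Define $Z_j\ge0$ by
$$Z_j^2=\max_{d(w)=j+1}\big(\operatorname{Tr}X_w+\Delta_w\big).$$
Bounding the maximum over parents by a sum, and using (5) again, we obtain
$$\mathbb EZ_j^2\le\sum_{d(o)=j}(4\mathcal E_o+\mathcal E_o)=5|g|_j^2 .$$

Now let $v$ be any node of depth $i$ in the subtree of $w$. Applying (3) along the path from $w$ to $v$ gives
$$\|y_w\|_v^2\le n_i\|\Phi_{[v]}(y_wy_w^*)\|\le2^{i-j-1}n_{j+1}\|\Phi_w(X_w)\|\le2^{i-j-1}Z_j^2 .$$
Since $g_{v-1}=y_{v_1}+\dots+y_{v_i}$, it follows that $\mathcal M_i(g)\le\sum_{j<i}2^{(i-j-1)/2}Z_j$. Take $L^2$ norms and use $\sqrt5\cdot2^{(l-1)/2}\le3^l$ for $l\ge1$. For $i=0$, both sides of the claim vanish. ∎

### A.6 Proof of Lemma 5.3

Assume $\|f\|_\infty\le1$. Clearly $|fg|_0\le|g|_0$. For a node $v$ of depth $i\ge1$,
$$(fg)_{v^+}-(fg)_{v-1}=f_{v^+}(g_{v^+}-g_{v-1})+(f_{v^+}-f_{v-1})\,g_{v-1}.$$
The intervals $(v-1,v^+]$ of the nodes of depth $i$ are disjoint, and $\|g_{v-1}\|_v$ is $\mathcal F_v$-measurable. Lemmas 2.1 and 5.2 therefore give
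$$|fg|_i\le|g|_i+\big(5\,\mathbb E\mathcal M_i(g)^2\big)^{1/2}\le|g|_i+3\sum_{j<i}3^{i-j}|g|_j .$$
Multiply by $\eta^i$ and apply Young's convolution inequality to the sequence $(\eta^j|g|_j)_j$. This yields
$$\|fg\|_{\mathcal K}\le\Big(1+\frac{9\eta}{1-3\eta}\Big)\|g\|_{\mathcal K}\le(1+\varepsilon/2)\|g\|_{\mathcal K}. \qquad ∎$$

### A.7 Proof of Lemma 5.4

Assume that $\|f\|_\infty$, $\|g\|_{\mathcal K}$ and $\|h\|_{\mathcal K}$ are at most 1. Then $|g|_j,|h|_j\le\eta^{-j}$ for all $j$.

For a leaf $k$ with path $k_0,\dots,k_\ell$, put $t_j=k_j-1$ for $0\le j\le\ell$, and put $t_{\ell+1}=k$. Then $t_0=-1$, and $t_{j+1}\in[k_j,k_j^+]$ for $0\le j\le\ell$. Telescoping gives
$$h_k^{\mathsf T}B_kg_k=\sum_{j=0}^\ell\Big[h_{t_{j+1}}^{\mathsf T}B_k\,(g_{t_{j+1}}-g_{t_j})+(h_{t_{j+1}}-h_{t_j})^{\mathsf T}B_k\,g_{t_j}\Big]. \tag{6}$$

We first claim that, for any $\mathcal F_{t_{j+1}}$-measurable vectors $x$ and $y$,
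$$\mathbb E_{t_{j+1}}|y^{\mathsf T}B_kx|^2\le\|x\|_{k_j}^2\|y\|_{k_j}^2/m_j. \tag{7}$$
Indeed, the matrix $\Psi_{[k_j]}(xy^{\mathsf T})$ is $\mathcal F_{t_{j+1}}$-measurable and is bounded by (2). We obtain $y^{\mathsf T}B_kx$ from it by applying $\Psi_{k_{j+1}},\dots,\Psi_{k_\ell}$ in turn. The input of $\Psi_{k_i}$ is $\mathcal F_{k_i-1}$-measurable. By Lemmas 4.1(iii) and 4.2(ii), this map multiplies the expected squared Frobenius norm by at most $6/q_i\le1/r_i$. This proves (7).

Fix $j$, and consider the first term in the bracket of (6). Write $x^{(k)}=g_{t_{j+1}}-g_{t_j}$, $y^{(k)}=h_{t_{j+1}}$ and $Y_k=\|y^{(k)}\|_{k_j}$. By (2), the term vanishes wherever $Y_k=0$. Multiplying and dividing by $Y_k$ elsewhere, Cauchy–Schwarz and (7) give
$$\sum_k\mathbb E\Big[|\partial_kf|\,\big|y^{(k)\mathsf T}B_kx^{(k)}\big|\Big]\le\Big(\sum_k\mathbb E\big[|\partial_kf|^2Y_k^2\big]\Big)^{1/2}\Big(\frac1{m_j}\sum_k\mathbb E\|x^{(k)}\|_{k_j}^2\Big)^{1/2}. \tag{8}$$

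Each node of depth $j$ lies on the paths of exactly $m_j$ leaves. By (5), the second factor is therefore at most $|g|_j\le\eta^{-j}$.

Since $Y_k$ is $\mathcal F_k$-measurable, Lemma 4.2(iii) and Lemma 2.1, applied to the intervals $(k,k+1]$, bound the first factor by $(5\,\mathbb E\max_kY_k^2)^{1/2}$. Moreover,
$$\max_kY_k\le\mathcal M_j(h)+\max_{d(v)=j}\ \max_{v\le t\le v^+}\|h_t-h_{v-1}\|_v .$$
By Lemma 5.2 and (5), the right-hand side has $L^2$ norm at most
$$\sum_{i<j}3^{j-i}\eta^{-i}+2\eta^{-j}\le3\eta^{-j}.$$
So (8) is at most $3\sqrt5\,\eta^{-2j}\le7\eta^{-2j}$.

The second term in the bracket of (6) satisfies the same bound. To see this, take $x^{(k)}=h_{t_{j+1}}-h_{t_j}$ and $y^{(k)}=g_{t_j}$, use the symmetry of $B_k$, and note that now $\max_kY_k=\mathcal M_j(g)$.

Summing over $j$ gives $|\Lambda(f;g,h)|\le14\sum_{j=0}^\ell\eta^{-2j}\le15\eta^{-2\ell}$. ∎

### A.8 Proof of Lemma 5.5

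Regard $B_k$ as a polynomial in the variables $u_{k_1},\dots,u_{k_\ell}$, and expand it as
$$B_k=\sum_\sigma B_{k,\sigma}\prod_{i=1}^\ell u_{k_i}^{\sigma_i}.$$
The matrices $B_{k,\sigma}$ are real, and $b_i/4\le\sigma_i\le b_i/2$.

Let $G=\prod_{i=1}^\ell n_{i-1}/p_i$. The maps $\Psi^\dagger$ preserve symmetry. Applying Lemma 4.1(iv) once per layer, with independent uniform variables, and then Parseval's identity, we get
$$\sum_\sigma\|B_{k,\sigma}\|_F^2\ge\prod_{i=1}^\ell\frac{n_{i-1}}{p_i}\cdot\frac{n_{i-1}}{n_i}=G\,n_0. \tag{9}$$

Put $\omega(k,\sigma)=\sum_i\sigma_i\omega_{k_i}$. This is a mixed-radix expansion with place values $\omega_1,\dots,\omega_\tau$, whose nonzero digits are the $\sigma_i$, at the positions $k_i$. Hence the integers $\omega(k,\sigma)$ are distinct for distinct pairs $(k,\sigma)$, and
$$\omega_{k+1}/4\le\omega(k,\sigma)<\omega_{k+1}\le D. \tag{10}$$
Define
$$F(z)=\frac1{2^\ell G}\sum_{k,\sigma}B_{k,\sigma}\,z^{\omega(k,\sigma)} .$$
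Its degree is less than $D$ by (10).

*The norm of $F$.* Fix $z\in\mathbb T$, and substitute $u_t=z^{\omega_t}$ for every $t$. Define $V_k=1$ at the leaves, and define $V_v=\sum_w\Psi_w^\dagger(V_w)$ at the other nodes, where $w$ runs over the children of $v$. Then $V_0=2^\ell G\,F(z)$.

If $v$ has depth $i-1$, then $V_v=\mathbf C^{\mathsf T}\mathbf V\mathbf C$. Here $\mathbf C$ stacks the matrices of the children of $v$, and $\mathbf V$ is block diagonal with each $V_w$ repeated $q_i$ times. Lemma 4.1(i) gives
$$\|V_v\|\le(2n_{i-1}/p_i)\max_w\|V_w\| .$$
Therefore $\|F\|_\infty\le1$.

*The value of the form.* Return to the random points $u_t=e^{-\mathrm i\omega_t\theta_t}$, and let $j\ge0$ be an integer. The angle $\theta_0$ is uniform and independent of the increments. Hence $\mathbb E\big[\zeta_k^{\,j}\prod_iu_{k_i}^{\sigma_i}\big]=0$ unless $j=\omega(k,\sigma)$.

For $j=\omega(k,\sigma)$, we use the identity $\zeta_{k_i}^{\omega_{k_i}}u_{k_i}=e^{-1/b_i}$. It removes $u_{k_\ell}^{\sigma_\ell}$ together with $\sigma_\ell\omega_{k_\ell}$ powers of $\zeta_k$, leaving the factor $e^{-\sigma_\ell/b_\ell}$. By the martingale property, the remaining power of $\zeta_k$ may be replaced by the same power of $\zeta_{k_{\ell-1}}$. Repeating this up the path gives
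$$\mathbb E\Big[\zeta_k^{\,\omega(k,\sigma)}\prod_iu_{k_i}^{\sigma_i}\Big]=\prod_ie^{-\sigma_i/b_i}\ge e^{-\ell/2}.$$

Finally, $\partial_k(z^j)=\delta_k\,j\,\zeta_k^{\,j}$, and $\delta_k\,\omega(k,\sigma)\ge1/4$ by (10). Together with (9), this gives
$$\frac1{n_0}\sum_{a,a'}\Lambda(F_{aa'};\mathbf e_{a'},\mathbf e_a)=\frac1{2^\ell Gn_0}\sum_{k,\sigma}\|B_{k,\sigma}\|_F^2\;\delta_k\,\omega(k,\sigma)\prod_ie^{-\sigma_i/b_i}\ge\frac m{4(2\sqrt e)^\ell}\ge\frac m{4^{\ell+1}}. \qquad ∎$$

### A.9 Proof of Lemma 5.6

Put $x_i=r_in_i\ge3$. Then $r_ip_i=3x_i^3\le x_i^4$, and so
$$n_{i-1}\le x_i^{16},\qquad b_i=24(p_in_{i-1})^3\le24x_i^{60}\le x_i^{63}.$$
There are $m/m_i$ nodes of depth $i$. With $c_i=(\log x_i)/m_i$, we therefore have
$$\log D=\sum_{i=1}^\ell\frac m{m_i}\log b_i\le63\,m\sum_{i=1}^\ell c_i .$$

We have $c_\ell=\log r_\ell\le5$. For $i<\ell$,
$$\log x_i=\log r_i+\log n_i\le r_{i+1}+16\log x_{i+1}.$$
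Dividing by $m_i=r_{i+1}m_{i+1}$ and using $r_{i+1}\ge32$ gives
$$c_i\le\frac1{m_{i+1}}+\frac{c_{i+1}}2 .$$
Summing over $i$, we find $\sum_ic_i\le5+\frac{32}{31}+\frac12\sum_ic_i$. Thus $\sum_ic_i\le13$, and $\log D\le819\,m$. ∎
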